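# DEGENERATE BELLMAN BOUNDARY VALUE PROBLEMS IN ARBITRARY BOUNDED DOMAINS: TWO LIMITS ARE NECESSARY AND SUFFICIENT TO COMPUTE THE RELAXED OPTIMAL COST

Claude

*Autonomous unpublished manuscript*

## Abstract

The Markov chain method for a degenerate controlled diffusion can give the wrong cost when paths touch the boundary without crossing it. A modification is given which is correct in every bounded open set, at every point. After each update, the iterate is clipped to an interval $[B-nd,\,B+md]$, where $B$ is the boundary cost and $d$ is the distance to the boundary. First the mesh tends to zero, with $m$ growing slowly, and then $n\to\infty$. We assume Lipschitz coefficients, a continuous boundary cost, a Lyapunov condition which bounds the mean exit time, and relaxed controls (or the usual convexity condition). Nothing is assumed about the regularity of the boundary or the behavior of the process there.

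For linear problems one limit suffices. For nonlinear problems no method can do with one. In fact, the relaxed optimal costs of problems with rational polynomial data on a box are exactly the numbers $\inf_n\sup_m r_{nm}$, with $r_{nm}$ a computable rational array, and some of these are not limits of computable sequences. A smooth example shows that the obstruction can occupy an open set of initial points. With ordinary controls and a nonconvex control set, no finite number of limits suffices in general.

---

Let $D$ be a bounded open set in $\mathbb R^N$, and consider

$$\min_{u\in U}\{L^uV(x)+k(x,u)\}=0\ \text{ in } D,\qquad V=B\ \text{ on }\partial D, \tag{*}$$

$$L^u=\sum_{i,j}a_{ij}(x,u)\frac{\partial^2}{\partial x_i\partial x_j}+\sum_i f_i(x,u)\frac{\partial}{\partial x_i}.$$

The matrix $a$ may be singular, or zero. The function to be computed is the least cost $V$ for the associated diffusion, stopped when it first leaves $D$. It may be discontinuous, and it need not tend to $B$ at the boundary.

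Kushner [1] observed that suitable difference equations for (\*) are themselves optimality equations for a Markov chain, and so can be solved whatever the status of (\*). Whether their solutions tend to $V$ is a separate question. The difficulty, known as the tangency problem [2, pp. 278–279], is that the exit time is a discontinuous function of the path.

The established convergence theorems exclude this difficulty by hypothesis. The weak convergence method [2] assumes that the exit time is almost surely continuous under the relevant controls. The viscosity method [3] assumes a strong comparison principle, which holds under conditions on the boundary behavior [4], [5], but fails in general [6]. Results on the continuity of $V$, and error bounds, also use boundary conditions or barriers [7], [8]. The closest work which allows general targets and discontinuous costs is that of Bardi, Bottacin and Falcone [9] (see also [10]), who use a double limit with an enlarged target. It concerns time-optimal problems, where the cost is monotone in the domain. For general costs, enlarging the target can give the wrong answer (Theorem 2).

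Part I states the assumptions and the known results that are used. Part II gives a method which converges with no hypothesis on the boundary (Theorem 1). It adds one operation to each Jacobi or Gauss-Seidel update of [1], and it involves two successive limits. Parts III and IV show that the second limit cannot be removed. Part III gives a smooth example on an open set of initial points. Part IV determines all optimal costs of polynomial problems. The number of limits that is sufficient, and in the nonlinear cases necessary, is as follows.

| Problem | Limits |
|---|---|
| Linear | one |
| Bellman, relaxed controls | two |
| Bellman, ordinary controls, nonconvex $U$ | no finite number |

Counting limits is the point of view of Hansen's solvability complexity index [11]. Theorem 3(i) is modeled on the characterization of entropies by Hochman and Meyerovitch [12]. Its proof uses several older devices: the simulation of machines by differential equations with two alternately frozen registers [13], [14], infinitely many steps in finite time [15], and recurrent computations [16]. Irregular reachable sets of analytic control systems appear in [17].

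## I. Assumptions, and Results From Control Theory.

**(A1)** $U$ is a compact metric space, and $a=\sigma\sigma'/2$. The functions $\sigma,f,k$ are bounded and uniformly continuous on $\mathbb R^N\times U$, and Lipschitz in $x$, uniformly in $u$. The function $B$ is bounded and uniformly continuous on $\mathbb R^N$.

**(A2)** There is a function $w$ with three bounded continuous derivatives, $1\le w\le\bar w$, such that $L^uw\le-2$ on $D\times U$.

Condition (A2) plays the role of the absorption condition of [1]. It holds for every bounded $D$ if one $a_{ii}$, or one $f_i$, has a positive lower bound. Near $\bar D$, take $w=C_1-C_2e^{\lambda x_i}$.

A *relaxed control* from $x$ consists of a filtered probability space, a progressively measurable process $\mu_t$ of probability measures on $U$, and a continuous adapted process $X$ with $X_0=x$, such that

$$\varphi(X_t)-\int_0^t\!\!\int_U L^u\varphi(X_s)\,\mu_s(du)\,ds$$

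is a martingale for each $\varphi\in C_b^2$. The control is *ordinary* if each $\mu_t$ is a point mass. Put

$$K_t=\int_0^t\!\!\int_U k(X_s,u)\,\mu_s(du)\,ds,\qquad \tau=\inf\{t:X_t\notin D\}.$$

By (A2), $E\tau\le\bar w$. The optimal cost is

$$V(x)=\inf E[K_\tau+B(X_\tau)], \tag{1}$$

the infimum being over relaxed controls. Ordinary controls give the same infimum if, for each $x$, the set $\{(a(x,u),f(x,u),z):u\in U,\ z\ge k(x,u)\}$ is convex [18]. This is so in both examples of [1], after changing the sign in the second.

**(A3)** For small $h>0$, $G_h$ is a cubic lattice of spacing at most $h$, and $0<\delta=\delta(h)\le Ch$. The transition probabilities $p^h(x,y|u)$ on $G_h$ are continuous in $u$ and vanish for $|y-x|>Ch$. Uniformly in $x$ and $u$,

$$\sum_y p^h(x,y|u)(y-x)=\delta f(x,u)+O(h\delta),$$

$$\sum_y p^h(x,y|u)(y-x)(y-x)'=2\delta a(x,u)+O(h\delta).$$

For diagonal $a$, an example is the *upwind chain*, obtained from the one-sided differences of [1]. It lives on $h\mathbb Z^N$, with $\delta=ch^2$ for a small $c$. It moves by $\pm he_i$ with probability $\delta(a_{ii}+hf_i^\pm)/h^2$, and otherwise stays put.

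A chain satisfying (A3) exists for every $a$. Let $\sigma$ have columns $\sigma_1,\dots,\sigma_p$, and take $\delta=h^2$. Choose one of the points

$$x+h^2f(x,u)\pm h\sqrt p\,\sigma_j(x,u) \tag{2}$$

with equal probabilities. Then round each coordinate at random, without bias, to an adjacent multiple of $h^2$.

Define

$$T_hg(x)=\min_u\Big\{\sum_yp^h(x,y|u)g(y)+\delta k(x,u)\Big\},\qquad S_tg(x)=\inf E[K_t+g(X_t)].$$

Neither operator involves $D$. Both are monotone, and nonexpansive in the supremum norm $\|\cdot\|$. Write $|g|_1=1+\|g\|+\operatorname{Lip}g$. We use three known results.

**(R1)** ([18], [19].) For bounded Lipschitz $g$, the function $v=S_tg$ is the bounded viscosity solution of $v_t=\min_u\{L^uv+k\}$, $v(0)=g$. For $s,t\le1$,

$$\operatorname{Lip}S_tg\le e^{Ct}(\operatorname{Lip}g+Ct),\qquad \|S_tg-S_sg\|\le C|g|_1|t-s|^{1/2}.$$

Under any relaxed control, $S_\Delta g(X_t)\le E[K_{t+\Delta}-K_t+g(X_{t+\Delta})\mid\mathcal F_t]$.

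**(R2)** ([2], [20].) Take any controlled chains satisfying (A3), with $h\to0$ and initial points tending to $x$. Interpolate their states and accumulated costs, with time $\delta$ per step. A subsequence converges weakly to the pair $(X,K)$ of a relaxed control from $x$.

**(R3)** (Barles and Jakobsen [21, Section 3].) Consider a monotone scheme for the Cauchy problem in (R1), with exact initial values. Suppose that its consistency error is at most $E(h,\varepsilon)$ on smooth functions with $|\partial_t^iD^j\varphi|\le\tilde C\varepsilon^{1-2i-j}$. Then its error for $t\le1$ is at most $C\min_{\varepsilon\le1}(\varepsilon^{1/3}+E(h,\varepsilon))$. The constants depend on the data only through their bounds and Lipschitz constants.

For the scheme $v(t+\delta)=T_hv(t)$, Taylor's formula and (A3) give $E\le Ch\varepsilon^{-3}$. Take $\varepsilon=h^{3/10}$, and apply (R3) after dividing $g$ and $k$ by $|g|_1$. With (R1), this gives

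$$|T_h^{\lfloor t/\delta\rfloor}g-S_tg|\le C|g|_1h^{1/10}\quad\text{on }G_h,\qquad t\le1. \tag{3}$$

The mean square displacement of the chain in $i$ steps is at most $Ci\delta$ when $i\delta\le1$. Hence also

$$|T_h^ig-g|\le C|g|_1(i\delta)^{1/2},\qquad i\delta\le1. \tag{4}$$

## II. A Method Which Converges in Every Bounded Domain.

Let $d(x)$ be the distance from $x$ to the complement of $D$. For $n,m\ge0$, put

$$g_-=B-nd,\qquad g_+=B+md,\qquad \Pi v=\max\{g_-,\min\{v,g_+\}\}.$$

The difference equation to be solved is

$$V^h_{nm}=\Pi\,T_hV^h_{nm}\quad\text{on }G_h. \tag{5}$$

Outside $D$ it reads $V^h_{nm}=B$, so there are finitely many unknowns. We extend the solution to $\mathbb R^N$ by using the value at a nearest lattice point.

The two clips have different purposes. The upper one lets the controller buy an exit which the grid narrowly misses. The lower one charges him for passing close to an expensive part of the boundary, since a limit of such paths may touch it.

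**Lemma 1.** *For small $h$, (5) has a unique solution. It is bounded uniformly in $h,n,m$, nonincreasing in $n$, and nondecreasing in $m$. The Jacobi iteration, and the Gauss-Seidel iteration in any order, converge to it. Moreover*

$$\|(\Pi T_h)^iB-V^h_{nm}\|\le Ce^{-i\delta/\bar w}. \tag{6}$$

**Proof.** By (A2) and (A3), for small $h$ and $x\in D\cap G_h$,

$$\sum_yp^h(x,y|u)w(y)\le w(x)-\delta\le(1-\delta/\bar w)\,w(x). \tag{7}$$

Thus, on functions equal to $B$ outside $D$, the map $\Pi T_h$ contracts the norm $\|v/w\|$ by the factor $1-\delta/\bar w$. Applying (7) one point at a time shows that a Gauss-Seidel sweep does the same.

The set $\{|v|\le\|B\|+\|k\|w\}$ is invariant, by (7) and because $g_-\le B\le g_+$. This gives the uniform bound and (6). The monotonicity in $n$ and $m$ is inherited from $\Pi$. Q.E.D.

**Theorem 1.** *Assume (A1)–(A3). There is a $\gamma>0$ with the following property. Let $m(h)\to\infty$ and $m(h)h^\gamma\to0$; for example, $m(h)=\log(1/h)$. Then, at every $x\in D$:*

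*(i) The limit $V_n(x)=\lim_{h\to0}V^h_{n,m(h)}(x)$ exists for each $n$, and*

$$V_n(x)\downarrow V(x)\quad\text{as }n\to\infty.$$

*(ii) Start the chain at the lattice point nearest $x$, and use a feedback which attains the minimum in $T_hV^h_{n,m(h)}$. Every weak limit as $h\to0$ comes from a relaxed control whose cost in (1) is at most $V_n(x)$.*

*(iii) If $U$ has one point, then $V^h_{m(h),m(h)}(x)\to V(x)$ as $h\to0$.*

**Remark.** No sign is imposed on $k$ or $B$. The boundary may have positive measure, and $V$ may be discontinuous at $x$. By (ii), the method produces nearly optimal controls as well as the cost.

The proof begins with an error bound for fixed clips.

**Lemma 2.** *Let $B$ be Lipschitz, and put $M=|B|_1+n+m$. There are functions $V_{nm}$, and constants $C,\gamma>0$ independent of $n$ and $m$, such that*

$$\|V^h_{nm}-V_{nm}\|\le CMh^\gamma. \tag{8}$$

*The exponent $\gamma$ does not depend on $B$. If $0<\Delta\le1$ and $W_j=(\Pi S_\Delta)^jB$, then*

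$$\|W_J-V_{nm}\|\le CM\big(\Delta^{1/2}+e^{-J\Delta/2\bar w}\big). \tag{9}$$

**Proof.** Fix $\Delta$ and $J\ge1$, and put $T=J\Delta$. We have $\operatorname{Lip}\Pi v\le\max\{M,\operatorname{Lip}v\}$. So (R1) gives $|W_j|_1\le CMe^{C_1T}$ for $j\le J$, with some $C_1\ge1$.

Suppose that $\delta\le\Delta$, and let $l=\lfloor\Delta/\delta\rfloor$. Put $A_i=(\Pi T_h)^iB$. Define $A_i'$ by the same iteration, except that $\Pi$ is applied only at steps $l,2l,\dots$. Using (3) once for each block of $l$ steps, and nonexpansiveness,

$$|A'_{Jl}-W_J|\le CJMe^{C_1T}h^{1/10}\quad\text{on }G_h. \tag{10}$$

At the start of each block, $A'$ lies between $g_-$ and $g_+$. By (4) and monotonicity,

$$g_--\epsilon\le A_i'\le g_++\epsilon\quad\text{for all }i,\qquad \epsilon=CM\Delta^{1/2}. \tag{11}$$

We claim that $|A_i-A_i'|\le\epsilon$ for all $i$. Suppose that this holds for $i$. Then $|T_hA_i-T_hA_i'|\le\epsilon$, and the claim follows for $i+1$ if both sequences are clipped at that step. Otherwise, at each lattice point, the interval $[A'_{i+1}-\epsilon,A'_{i+1}+\epsilon]$ contains $T_hA_i$. By (11) it also meets $[g_-,g_+]$. It therefore contains the point of $[g_-,g_+]$ nearest to $T_hA_i$, which is $A_{i+1}$. This proves the claim.

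Now combine the claim with (6) and (10), noting that $Jl\delta\ge T/2$. The Lipschitz bound on $W_J$ takes care of points off the lattice. We obtain

$$\|V^h_{nm}-W_J\|\le CM\big(Je^{C_1T}h^{1/10}+\Delta^{1/2}+e^{-T/2\bar w}\big). \tag{12}$$

Given a small $h_0$, choose

$$\Delta=h_0^{1/20},\qquad J=\Big\lceil\frac{\log(1/h_0)}{40C_1\Delta}\Big\rceil.$$

For some $\gamma>0$, the right side of (12) is then at most $CMh_0^\gamma$ for all $h\le h_0$. Thus $V^h_{nm}$ is uniformly Cauchy, and its limit satisfies (8). Letting $h\to0$ in (12), for arbitrary $\Delta$ and $J$, gives (9). Q.E.D.

**Proof of Theorem 1.** Replacing $B$ by $B'$ changes $V$ and $V^h_{nm}$ by at most $\|B-B'\|$. So, for (i) and (iii), we may suppose that $B$ is Lipschitz. By (8) and the monotonicity in $m$, the inner limit exists, and

$$V_n=\sup_mV_{nm}. \tag{13}$$

It is nonincreasing in $n$.

*The lower bound, and (ii).* This step uses only the continuity of $B$. Fix $n$, and write $V^h=V^h_{n,m(h)}$. Let $(X^h,K^h)$ be the interpolated state and cost under the feedback in (ii). By (R2), pass to a subsequence with a weak limit $(X,K)$. By the Skorokhod representation, we may suppose that the convergence is almost sure and locally uniform in time.

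For $0<r<d(x)$, let $\tau_r^h$ and $\tau_r$ be the first times at which $d(X^h_t)\le r$ and $d(X_t)\le r$. The functions $V^h$ are uniformly bounded, and $m(h)\to\infty$. Hence, for small $h$, we have $V^h<g_+$ at all lattice points with $d>r$. At these points (5) gives $V^h\ge T_hV^h$. Also $V^h\ge B-nr$ at lattice points with $d\le r$. Optional stopping yields

$$V^h(x)\ge E\big[K^h_{\tau_r^h}+B(X^h_{\tau_r^h})\big]-nr. \tag{14}$$

By (7), the times $\tau_r^h$ have exponential tails, uniformly in $h$.

The function $r\mapsto E\tau_r$ is finite and monotone. Let $r$ be a point at which it is continuous. Then the monotone function $r'\mapsto\tau_{r'}$ is almost surely continuous at $r$. For each $0<\varepsilon<r$,

$$\tau_{r+\varepsilon}\le\liminf_h\tau_r^h\le\limsup_h\tau_r^h\le\tau_{r-\varepsilon}.$$

Thus $\tau_r^h\to\tau_r$ almost surely, and (14) gives

$$V_n(x)\ge E[K_{\tau_r}+B(X_{\tau_r})]-nr.$$

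The process $X$ does not depend on $r$, and $\tau_r\uparrow\tau$ as $r\downarrow0$. Letting $r\to0$ through continuity points,

$$V_n(x)\ge E[K_\tau+B(X_\tau)]\ge V(x).$$

This proves (ii) and half of (i).

*The upper bound.* Fix any relaxed control from $x$, and put

$$\Gamma_n=\max_{0\le t\le\tau}\,[K_t+B(X_t)-nd(X_t)].$$

We will show that

$$V_{nm}(x)\le E\Gamma_n\quad\text{for all }m. \tag{15}$$

With $W_j$ as in Lemma 2, let $Y_j=K_{j\Delta}+W_{J-j}(X_{j\Delta})$. Let $\nu$ be the first $j$ such that $j\Delta\ge\tau$, or $j=J$, or $W_{J-j}(X_{j\Delta})=g_-(X_{j\Delta})$. Wherever $\Pi v>g_-$, we have $\Pi v\le v$. By (R1), $Y_{j\wedge\nu}$ is therefore a submartingale, and $W_J(x)\le EY_\nu$. There are three cases.

- If $\nu\Delta<\tau$ and $\nu<J$, then $Y_\nu\le\Gamma_n$.
- If $\nu\Delta<\tau$ and $\nu=J$, then $Y_\nu\le\Gamma_n+n\|d\|$.
- If $\nu\Delta\ge\tau$, then $\nu\Delta<\tau+\Delta$. Since $W_j\le g_+$ and $g_+(X_\tau)=B(X_\tau)$,
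$$Y_\nu\le\Gamma_n+\|k\|\Delta+M\sup_{s\le\Delta}|X_{\tau+s}-X_\tau|.$$

Consequently

$$W_J(x)\le E\Gamma_n+n\|d\|\,P(\tau>J\Delta)+CM\Delta^{1/2}.$$

Let $\Delta\to0$ and $J\Delta\to\infty$. By (9), we get (15).

Almost surely $\tau<\infty$, and $d(X_t)$ has a positive lower bound on each compact subinterval of $[0,\tau)$. Hence $\Gamma_n\downarrow K_\tau+B(X_\tau)$. Also $|\Gamma_n|\le\|k\|\tau+\|B\|$. By (13), (15) and dominated convergence, $\lim_nV_n(x)$ is at most the cost of the chosen control. The control was arbitrary, so (i) is proved.

*The linear case.* Here the law of $X$ is unique. Replacing $(B,k,n,m)$ by $(-B,-k,m,n)$ changes the sign of $V_{nm}$. Applying (15) to both problems shows that $V_{mm}(x)\to V(x)$ as $m\to\infty$. Now (8) gives (iii). Q.E.D.

## III. An Example in Which One Limit Fails on an Open Set.

**Theorem 2.** *There is an equation (\*) in $\mathbb R^4$, with $C^\infty$ data, uncontrolled diagonal $a$, and $f$ affine in $u\in[-2,2]^2$, together with a smooth family of $C^\infty$ domains $D_s$, $0\le s\le1$, satisfying (A1) and (A2), and a ball $O$ common to them, for which the following hold.*

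*(i) On $O$, the optimal cost satisfies $V_s<0.05$ if $s$ is rational, and $V_s>0.15$ if $s$ is irrational.*

*(ii) For every $s$, the optimal costs of the unclipped upwind chain have lower limit at least $0.15$ on $O$, as $h\to0$ through rational values. For every $s$ and all small $r>0$, the optimal cost for the smaller domain $\{d>r\}$ is less than $0.05$ on $O$.*

*(iii) There are no maps $A_j$, from $[0,1]$ to measurable functions on $O$, and tolerances $\delta_j>0$, such that for every $s$, $A_j(s_j)\to V_s$ in measure whenever $|s_j-s|<\delta_j$.*

**Remark.** By (ii), the usual method is wrong for rational $s$, and enlarging the target is wrong for irrational $s$. Part (iii) excludes every one-limit method which tolerates some rounding of its data, however small. The method of Theorem 1 is correct for all $s$.

**Proof.** Let $b$ and $c$ be smooth nonnegative functions, supported in $(1,2)$ and $(3,4)$ respectively, with $\int b=\int c^2=1$. Take $k=0$ and

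$$dx_1=dt,\qquad dx_2=c(x_1)\,dW,\qquad d(x_3,x_4)=b(x_1)\,u\,dt.$$

Starting near the origin, the controller selects the final value $(y,z)$ of $(x_3,x_4)$, which we call the lane. Only afterwards does the noise select the final value $\xi$ of $x_2$. It is independent of the lane, and normal with variance one and mean near zero.

Let $g$ be smooth, even and convex, vanishing exactly on $[-1,1]$, with $g(2)=1$. The smooth convex body $H=\{\sum_ig(x_i)\le1\}$ lies in $[-2,2]^4$. It contains each point of this cube which has three coordinates in $[-1,1]$.

Let $q_j$ enumerate the rationals in $[0,1]$, and let $y_j=1/(j\sqrt2)$. Choose a smooth function $0\le\alpha(s,y)\le1$ whose zero set is the closed set

$$\{y\le0\}\cup\{(q_j,y_j):j\ge1\}.$$

Put $H_0=H+(10,0,-2,0)$ and $H_1=H+(20,-1,0,-2)$. Let $H_2^s$ be the image of $H+(30,1,0,2)$ under the shear $x_4\mapsto x_4+\alpha(s,x_3)$. Define

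$$D_s=\{|x|<100\}\setminus(H_0\cup H_1\cup H_2^s).$$

Choose a smooth $0\le B\le1$ which is one on $H_0$ and for $|x|\ge100$, and zero near $H_1$ and all the $H_2^s$. The cost is then the probability of failing to stop at one of the targets $H_1,H_2^s$. By Doob's inequality, the probability of reaching $|x|=99$ before $x_1=33$ is less than $10^{-3}$.

(i) We compute for initial value $x_2=0$. The inequalities are strict, and persist in a small ball $O$.

If $s=q_j$, select the lane $(y_j,0)$. It misses $H_0$. It meets $H_1$ when $-2\le\xi\le0$, and $H_2^s$ when $0\le\xi\le2$. So the cost is at most $P(|\xi|>2)+10^{-3}<0.047$.

In general, meeting $H_1$ requires $|y|\le2$, $z\le0$ and $\xi\in[-3,1]$. Meeting $H_2^s$ requires $|y|\le2$, $z\ge\alpha(s,y)$ and $\xi\in[-1,3]$. A lane which can meet only one target therefore succeeds with probability less than $0.841$. A lane which can meet both has $z=0=\alpha(s,y)$. For irrational $s$, this forces $-2\le y\le0$. The path then stops at $H_0$ whenever $|\xi|\le1$, and succeeds with probability less than $0.32$. So the cost exceeds $0.159$.

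(ii) The upwind chain also fixes its lane before $x_2$ begins to move, and it skips no lattice value of $x_1$. Its final value of $x_2$ is independent of the lane, and is asymptotically normal by (R2). For rational $h$, no lattice lane has $y=y_j$. The preceding lower bound therefore applies for every $s$.

For the domain $\{d>r\}$, use the lane $(2r,0)$. It stays at distance at least $2r$ from $H_0$. Since $\alpha(s,2r)=o(r)$, it comes within $r$ of a target whenever $|\xi|\le2$. The preceding upper bound applies.

(iii) Suppose that such maps exist. Truncate $A_j(s)$ to $[0,1]$, and let $\bar A_j(s)$ be its average on $O$. Let $E_i^-$ be the set of $s$ such that $\bar A_j(s')<0.08$ for some $j\ge i$ and some $s'$ with $|s'-s|<\delta_j$. Define $E_i^+$ in the same way, using $\bar A_j(s')>0.12$.

These sets are open in $[0,1]$. By (i), $E_i^-$ contains the rationals and $E_i^+$ contains the irrationals. By Baire's theorem some $s$ lies in all of them. For this $s$, the assumed convergence makes the average of $V_s$ both at most $0.08$ and at least $0.12$. Q.E.D.

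## IV. The Optimal Costs of Polynomial Problems.

The example of Part III uses flat functions and a real parameter. We now show that the obstruction remains for a single problem, specified by finitely many integers.

Call a problem satisfying (A1) and (A2) *polynomial* if $D$ and $U$ are boxes with rational vertices, the initial point is rational, and $\sigma,f,k,B$ agree near $\bar D$ with polynomials having rational coefficients. Say that a number is *obtained with $p$ limits* if it equals $\lim_{i_1}\cdots\lim_{i_p}r_{i_1\dots i_p}$ for a computable array of rationals.

**Theorem 3.** *(i) A real number $\xi$ is the optimal cost (1) of some polynomial problem if and only if*

$$\xi=\inf_n\sup_m r_{nm} \tag{16}$$

*for a computable array of rationals. Each such number is realized with $\sigma=0$, $k=0$ and $f$ affine in $u$. In particular, there is a polynomial problem whose optimal cost is not the limit of any computable sequence of rationals.*

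*(ii) If $U$ is allowed to be the product of a box and $\{-1,1\}$, then there is a polynomial problem whose least cost over ordinary controls is not obtained with any finite number of limits.*

**Remark.** By Theorem 1, the optimal cost (1) of a polynomial problem is always obtained with two limits, and with one in the linear case. The numbers (16) form the class $\Pi_2$ of [22]. The examples below have large dimension, and concern one initial point. We do not know the least dimension in which they occur.

The following lemma converts exact constraints on a path into an exit problem. All polynomials have rational coefficients.

**Lemma 3.** *Let $T$ be a positive integer and $Z_0$ a rational vector. Let $U_0$ be a rational box, or the product of one with $\{-1,1\}$. Consider the paths with $Z(0)=Z_0$ and $\dot Z\in U_0$ a.e., and suppose that their first coordinate $q$ is always nonnegative. Let $P_i(Z,u)$ be finitely many polynomials, affine in $u$. Let $\Phi\ge0$ and $\Psi$ be polynomials with $\Psi(Z_0)>0$, and with $\Phi\ge1$ on $\{\Psi=0\}$. Call a path legal if*

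$$P_i(Z,\dot Z)\ge0\ \text{ a.e. on }[0,T],\qquad \Psi(Z)>0\ \text{ on }[0,T],\qquad \Phi(Z(T))=0.$$

*Suppose that $\xi=\inf\{q(T):Z\text{ legal}\}<1$. Then $\xi$ is the least cost over ordinary controls of a polynomial problem with $\sigma=0$, $k=0$, drift affine in the control, and control set equal to the product of $U_0$ and a box.*

**Proof.** Use the state $(t,Z,\varepsilon,\psi,y)$, and controls $u\in U_0$, $\bar u_i\in[0,C]$. The integer $C$ bounds the $P_i$ along all paths up to time $T+1$. Let

$$\dot t=1,\qquad \dot Z=u,\qquad \dot\varepsilon_i=P_i(Z,u)-\bar u_i,$$

$$\dot\psi=\nabla\Psi(Z)\cdot u,\qquad \dot y=\nabla\Phi(Z)\cdot u+2(t-T)+|\varepsilon|^2.$$

Start at $(0,Z_0,0,\Psi(Z_0),\Phi(Z_0)+T^2)$. Then

$$\psi=\Psi(Z),\qquad y=\Phi(Z)+(t-T)^2+\int_0^t|\varepsilon|^2.$$

Let $D$ be a box containing the initial point, with faces $t=T+1$, $\psi=0$ and $y=0$. Place its other faces so far away that they cannot be reached by time $T+1$. Let $B=q+y$, and cut off the data far from $D$. Since $\dot t=1$, (A2) holds.

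An exit through $t=T+1$ or $\psi=0$ has $y\ge1$, and costs at least one. An exit through $y=0$ forces $t=T$, $\Phi(Z(T))=0$ and $\varepsilon\equiv0$. The path $Z$ is then legal, and the cost is $q(T)$. Conversely, a legal path with $\bar u_i=P_i(Z,\dot Z)$ exits at time $T$ with this cost. Q.E.D.

If $U_0$ is a box, relaxed controls give the same cost, since the drift is affine in the control.

**Proof of Theorem 3.** *Necessity of (16).* Use the chain (2), with $1/h$ an integer. The value $V^h_{nm}(x)$ is a coordinate of the fixed point of a computable contraction in finite dimension. Fix rational bounds for the constants in (8). Then $V_{nm}(x)$ can be computed to any prescribed accuracy, uniformly in the integers $n,m$. So $V_{nm}(x)=\sup_jr_{nmj}$ for a computable rational array. Theorem 1 and (13) give (16), on merging the indices $m$ and $j$.

*Sufficiency. The machine.* A rational constant may be added to $B$, so suppose that $0<\xi<1$. Let

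$$A=\{(i,j,n)\in\mathbb N^3:\ j\ge1,\ r_{nm}\le i/j\text{ for all }m\}.$$

Then $\xi=\inf\{i/j:(i,j,n)\in A\}$, and the complement of $A$ is recursively enumerable. By [23], there is a deterministic counter machine which, on input $(i,j,n)$, runs forever exactly when $(i,j,n)\in A$. Its instructions increment a counter, or test a counter and decrement it if it is positive.

Add a new initial state, numbered zero, and two real parameters $q$ and $\eta$. All counters start at zero. In the new state there are two kinds of move.

- If $\eta^2(i+j+n)\le1$, one of the three input counters may be incremented.
- If $qj=i$, the original machine may be started.

When $\eta\ne0$, only finitely many moves of the first kind are possible. Hence an infinite run exists for some $\eta\ne0$ if and only if $q=i/j$ for some $(i,j,n)\in A$. In that case we may take $0<\eta\le1$.

Write a configuration, consisting of the state number and the counters, as a vector $\kappa$. Each possible move from $\kappa$ to $\kappa'$ is described by polynomial equations and at most one inequality. The inequality is either $\kappa_l\ge1$ or the one displayed above, and it can be written as an equation with a slack term $e^2$. Form the sum of the squares of the equations for each move, and multiply these sums. We obtain a polynomial $R$ such that $\kappa'$ is a successor of $\kappa$ exactly when

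$$R(q,\eta,\kappa,\kappa',e)=0\quad\text{for some real }e. \tag{17}$$

A halting configuration has no successor.

*The constraints.* Let $Z=(q,\eta,\beta,\rho,Y)$. Allow $\dot q\in[0,1]$, $\dot\rho\in[-1,0]$, and all other velocities in $[-1,1]$. Impose

$$\rho\ge0,\qquad (1-\rho)\dot q=0, \tag{18}$$

$$\rho\beta=0,\qquad (1-\rho)\dot\eta=0. \tag{19}$$

Where $\rho>0$, write $Y/\rho=z=(c,s,p,p',v,v',e,\kappa,\kappa')$, and impose

$$\rho\dot c=s\dot\rho,\qquad \rho\dot s=-c\dot\rho, \tag{20}$$

$$p\ge\tfrac12+s,\qquad p'\ge\tfrac12-s,\qquad p\dot\kappa=0,\qquad p'\dot\kappa'=0, \tag{21}$$

$$R(q,\eta,\kappa,\kappa',e)=(1+c)v,\qquad |\kappa-\kappa'|^2=(1-c)v'. \tag{22}$$

Substitute $z=Y/\rho$ and $\dot z=(\rho\dot Y-\dot\rho Y)/\rho^2$ in (20)–(22), and multiply by a high even power of $\rho$. The resulting constraints are polynomial, affine in $\dot Z$, equivalent to (20)–(22) for $\rho>0$, and automatically satisfied for $\rho=0$. Each equation counts as two inequalities. Take

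$$\Phi=(1-\beta)^2,\qquad \Psi=\rho^2+\eta^2+\beta^2.$$

Initially $\rho=c=1$, $p=p'=\frac12$, $v=R(0)/2$, and all other variables are zero.

*A legal path gives an infinite run.* On a legal path $\beta(T)=1$, so $\rho(T)=0$. Let $t_*$ be the first zero of $\rho$. By (19), $\beta=0$ before $t_*$, and hence at $t_*$. Since $\Psi>0$, it follows that $\eta(t_*)\ne0$. The parameters $q$ and $\eta$ are constant from the time that $\rho$ falls below one.

On $[0,t_*)$, the function $\theta=-\log\rho$ is continuous and nondecreasing, and runs from $0$ to $\infty$. By (20), $c=\cos\theta$ and $s=\sin\theta$. By (21), $\kappa$ is constant while $\theta\in[2l\pi,(2l+1)\pi]$, and $\kappa'$ is constant while $\theta\in[(2l+1)\pi,(2l+2)\pi]$. By (22), the relation (17) holds at odd multiples of $\pi$, and $\kappa=\kappa'$ at even multiples.

The values of $\kappa$ at $\theta=0,2\pi,4\pi,\dots$ thus form an infinite run, with $\eta\ne0$. Therefore $q(T)\ge\xi$.

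*An infinite run gives a legal path.* Take a run with $0\le q\le1$ and $0<\eta\le1$. We construct a curve in three pieces.

On the first piece, keep $\rho=1$ and move $q$ and $\eta$ linearly to their values, adjusting $v$ so that (22) holds.

On the second, let $\theta$ run from $0$ to $\infty$, and put

$$\rho=e^{-\theta},\quad c=\cos\theta,\quad s=\sin\theta,\quad p=(\tfrac12+s)^+,\quad p'=(\tfrac12-s)^+.$$

While $\theta\in[\pi/3,2\pi/3]$ modulo $2\pi$, move $(\kappa',e)$ linearly to the next configuration and its slack value. While $\theta\in[4\pi/3,5\pi/3]$, move $\kappa$ linearly to $\kappa'$. Keep these variables constant otherwise. Then (21) holds. Also $R=0$ wherever $1+c\le\frac12$, and $\kappa=\kappa'$ wherever $1-c\le\frac12$. So (22) is solved by locally Lipschitz functions $v,v'$, which vanish on these respective arcs.

After $l$ moves, each counter is at most $l$. Consequently $|z|+|dz/d\theta|\le C(1+\theta)^C$, with $C$ independent of the run. The curve $(\rho,Y)=e^{-\theta}(1,z)$ therefore tends to zero, and its length has a bound independent of the run.

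On the third piece, keep $\rho=0$ and $Y=0$, and move $\beta$ from zero to one.

Choose an integer $T$ exceeding the uniform bound on the total length, and traverse the curve at constant speed in time $T$. The constraints are unaffected by this parametrization, and the path is legal. Thus the infimum of $q(T)$ over legal paths is $\xi$, and Lemma 3 proves sufficiency.

*The last assertion of (i).* Let $S$ be the set of indices $j\ge1$ of Turing machines which halt on all inputs, and let $\xi=\sum_{j\in S}4^{-j}$. Let $r_{nm}$ be the sum of $4^{-j}$ over those $j\le m$ for which machine $j$ halts within $m$ steps on every input up to $n$. Then (16) holds.

All base four digits of $\xi$ are zero or one, so each digit can be read from any sufficiently close approximation. If a computable sequence tended to $\xi$, the indicator of $S$ would be a pointwise limit of a computable sequence of functions. Then $S$ would be $\Sigma^0_2$. This is false, since $S$ is $\Pi^0_2$-complete [24].

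*Proof of (ii).* Now let $S$ be a $\Sigma^1_1$ set of positive integers which is not arithmetical [24], and put $\xi=\sum_{j\ge1,\ j\notin S}4^{-j}$. A number obtained with finitely many limits has an arithmetical Dedekind cut. The cut of $\xi$ determines $S$ arithmetically, so $\xi$ is not such a number.

The relation $i/j>\xi$ says that

$$i/j>\tfrac13-\sum_{l\in S_0}4^{-l}\quad\text{for some finite }S_0\subset S,$$

and is therefore $\Sigma^1_1$. By Kleene's normal form [24], there is a decidable predicate $Q$ such that $j\ge1$ and $i/j>\xi$ hold exactly when some sequence of natural numbers $\alpha_1,\alpha_2,\dots$ satisfies $Q(i,j,\alpha_1,\dots,\alpha_l)$ for all $l$.

Consider a nondeterministic counter machine which guesses $i$ and $j$ by repeated increments, and checks that $qj=i$. It then guesses $\alpha_1,\alpha_2,\dots$ in the same way, testing $Q$ after each guess. It halts on a failure. After each success it increments a special counter $\kappa_*$, which is not otherwise changed. There is a run with $\kappa_*\to\infty$ exactly when $q$ is a rational number greater than $\xi$. Form $R$ for this machine. It does not involve $\eta$.

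Keep (18) and (20)–(22). Restrict $\dot\beta$ to $\{-1,1\}$, start from $\eta=T$, and replace (19) by

$$\beta^2\le\rho^2,\qquad \dot\eta=-1,\qquad \eta(1+\kappa_*)\ge1\ \text{ where }\rho>0. \tag{23}$$

The last constraint is made polynomial as before. Take $\Phi=\rho^2$ and $\Psi=1$.

On a legal path $\rho(T)=0$. If $\rho$ vanished earlier, it would remain zero, and $\beta$ would vanish on an interval. This is impossible when $|\dot\beta|=1$ a.e. Thus $t_*=T$. As before, the path gives an infinite run. Since $\eta=T-t\to0$, (23) forces $\kappa_*\to\infty$. Hence $q(T)>\xi$.

Conversely, take a run with $\kappa_*\to\infty$ and $q\le1$. Construct the first two pieces of the curve as before, in the coordinates $(q,\rho,Y)$. Let $\ell(\theta)$ be the length remaining after the parameter $\theta$. Traverse the second piece according to

$$T-t=\ell(\theta)+\frac1{1+\kappa_*(\theta)}.$$

The right side decreases strictly to zero, at least as fast as $\ell$. So the speed is at most one, and the last constraint in (23) holds. Choose $T$ greater than one plus the uniform bound on the length. This leaves enough time for the first piece, during which $\eta\ge1$.

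Finally, $\rho(t)$ is positive and continuous on $[0,T)$. On each interval $[T-2^{-l}T,\,T-2^{-l-1}T]$, choose $\beta$ to be a zigzag with slopes $\pm1$, vanishing at the ends, and so fine that $|\beta|\le\rho$. The resulting path is legal. By Lemma 3, the least cost over ordinary controls is $\xi$. Q.E.D.
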